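\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\LDI}{\ensuremath{\mathrm{LD}^{\mu}}}
\newcommand{\LDIinf}{\ensuremath{\mathrm{LD}^{\mu}_{\infty}}}
\newcommand{\mc}{\mathcal}
\newcommand{\lvl}{\mathrm{lvl}}
\newcommand{\eq}{\mathit{eq}}
\newcommand{\imp}{\supset}
\newcommand{\ind}{\stackrel{\mu}{=}}
\newcommand{\cf}{\vdash_{\mathrm{cf}}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}

\title{A Semantic Proof of Cut Admissibility for a\\
Ground Logic of Stratified Definitions with Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The logic \LDI\ of Guermond and Nadathur extends intuitionistic
first-order logic with fixed-point and inductive definitions.
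Definitions must be ground stratified, and the level of an inductive
predicate may not depend on its arguments. Under these conditions,
Guermond and Nadathur show by a reducibility argument that cut is
admissible in an infinitary ground version of the logic, and hence that
\LDI\ is consistent. We give a short proof of both results under the
same conditions. Following Maehara and Okada, we interpret formulas as
sets of contexts. One level at a time, we give the atoms the least
suitable values that validate their right rules. Case analysis and
induction are then both valid by minimality. The proof uses no cut
reductions, no unfolding of derivations, and no notion of normalizable
or reducible derivation.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a logic of definitions, atomic formulas have introduction rules of
their own, obtained from a set of recursive clauses. Such logics were
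developed by McDowell and Miller~\cite{MM00}, and one of them is the
basis of the Abella proof assistant~\cite{GMN11}. A clause such as
$p\triangleq p\imp\bot$ leads to a contradiction, so recursion through
the left of an implication has to be controlled. The traditional method
is to assign levels to predicate symbols. Tiu~\cite{Tiu12} assigns them
to ground atoms instead. His condition, \emph{ground stratification},
admits definitions by recursion on an argument, such as those of logical
relations.

Guermond and Nadathur~\cite{GN25} add inductive definitions to this
setting. Their logic \LDI\ requires all the atoms of an inductive
predicate to have the same level, and they show that consistency can
fail otherwise. Their main theorem is that cut is admissible in the
ground version \LDIinf\ of the logic, from which the consistency of
\LDI\ follows. The proof, developed at length and extended to generic
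quantification by Guermond~\cite{Gue26}, is syntactic. It specifies a
reduction relation on multicuts, including an operation that unfolds a
derivation along an inductive invariant. It then defines normalizable
derivations and an ordinal-indexed family of reducible ones, and proves
by four nested inductions that every derivation is reducible. This is
the only earlier proof that we know of.

We prove the same theorem by constructing one model. The framework is
that of Maehara~\cite{Mae91} and Okada~\cite{Oka02}. A formula $F$ is
interpreted by a set of contexts that contains $F$ itself and whose
members all prove $F$ without cut. Any sequent valid under such an
interpretation has a cut-free derivation, so it is enough to find values
for the atoms that make all the rules sound. We choose, level by level,
the least values of this kind that make the \emph{right} rules sound, as
in the perfect model of a locally stratified logic program~\cite{Prz88}.
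Each \emph{left} rule for an atom asserts an upper bound on its value.
Shrinking the value to lie within that bound turns out to preserve the
conditions under which it was chosen to be least, so the bound already
holds. The closest precedents for this treatment of induction are the
phase-semantic proofs for propositional linear logics with fixed points
in~\cite{DJS22,SGS26}.

Section~\ref{sec:logic} recalls the two calculi, and
Section~\ref{sec:interp} sets up the interpretation.
Section~\ref{sec:proof} constructs the model and deduces cut
admissibility for \LDIinf\ and consistency for \LDI. No result from the
works just cited is assumed. Section~\ref{sec:conclusion} compares the
proof with earlier ones and notes what it leaves open.

\section{The Logic and Its Ground Version}\label{sec:logic}

The definitions in this section are those of~\cite{GN25}, with rules of
the same shape grouped together.

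\subsection{Syntax}

Terms are simply typed $\lambda$-terms modulo
$\alpha\beta\eta$-conversion, and formulas are terms of type $o$. A type
is \emph{first-order} if $o$ does not occur in it. The logical constants
are $\top,\bot,\wedge,\vee,\imp$ and the quantifiers $\forall,\exists$
over first-order types. Every other constant either has a first-order
type or is a \emph{predicate}, of type $\tau_1\to\cdots\to\tau_k\to o$
with each $\tau_i$ first-order.\footnote{We are making explicit the sense
in which the signature of~\cite{GN25} is first-order. Some such
convention is necessary: given $f:o\to\iota$, the clauses
$q\,(f\,p)\triangleq\top$ and $p\ind q\,(f\,p)$ would yield both
$\vdash p$ and, using the invariant $\bot$, $p\vdash\bot$.}
An \emph{atom} is a formula $p\,\vec t$ with $p$ a predicate, and
\emph{ground} means having no free variables. The arguments of an atom
contain no predicates or logical constants. In particular, $F[t/x]$ has
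fewer logical constants than $\forall x.F$ or $\exists x.F$. Induction on
a formula will mean induction on this number.

We call the ground formulas $\top$, $F\wedge G$ and $\forall x.F$
\emph{conjunctive}, and $\bot$, $F\vee G$ and $\exists x.F$
\emph{disjunctive}. The \emph{components} of $F\wedge G$ and $F\vee G$
are $F$ and $G$. Those of $\forall x.F$ and $\exists x.F$ are the
formulas $F[t/x]$ for ground $t$ of the type of $x$. The formulas $\top$
and $\bot$ have no components.

\subsection{Definitions and Stratification}

Each predicate is either a \emph{fixed-point} predicate, defined by
clauses $H\triangleq_{\mc X}B$, or an \emph{inductive} predicate, defined
by clauses $H\ind_{\mc X}B$. Here $H$ is an atom of that predicate and a
higher-order pattern, $\mc X$ is its set of free variables, and $B$ is a
formula with free variables in $\mc X$. The clauses
$p\,\vec t_i\ind_{\mc X_i}B_i$ ($1\le i\le n$) of an inductive predicate
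are collected into the operator
\[
 B_p=\lambda p.\lambda\vec x.\ \bigvee_{i=1}^{n}\exists\mc X_i.\,
 (\eq\,x_1\,t_i^1\wedge\cdots\wedge\eq\,x_k\,t_i^k\wedge B_i),
\]
where $\eq$ has the single clause $\eq\,x\,x\triangleq_x\top$. Thus $B_p$
is a ground term in which the constant $p$ does not occur.

The \emph{bodies} of a ground fixed-point atom $A$ are the formulas
$B\rho$, where $H\triangleq_{\mc X}B$ is a clause and $\rho$ is a ground
substitution for $\mc X$ with $H\rho=A$. A ground inductive atom
$p\,\vec t$ has the single body $B_p\,p\,\vec t$.

An assignment $\lvl$ of ordinals to ground atoms extends to all ground
formulas. The level of a conjunctive or disjunctive formula is the
supremum of the levels of its components, and
$\lvl(F\imp G)=\max(\lvl(F)+1,\lvl(G))$. The logic requires an assignment
with the following properties, and we fix one:
\begin{itemize}
\item[(S1)] $\lvl(B\rho)\le\lvl(H\rho)$ for every ground instance of a
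  clause of either kind;
\item[(S2)] for inductive $p$, the level of $p\,\vec t$ does not depend
  on $\vec t$.
\end{itemize}
Lowering the levels of the $\eq$ atoms to $0$ preserves both properties,
so we assume this has been done. Then
\begin{equation}\label{eq:strat}
 \lvl(G)\le\lvl(A)\quad\text{for every body $G$ of a ground atom $A$.}
\end{equation}
For fixed-point atoms this is (S1). For inductive atoms,
$\lvl(B_p\,p\,\vec t)$ is the supremum of the levels of the ground
instances of the $B_i$, and each of these is at most $\lvl(p\,\vec t)$ by
(S1) and (S2).

\subsection{Inference Rules}

A \emph{context} is a finite multiset of ground formulas. The sequents of
\LDIinf\ have the form $\Gamma\vdash C$, with $\Gamma$ a context and $C$
ground. Its derivations are the well-founded trees built from the rules
in Figure~\ref{fig:rules}. A derivation is \emph{cut-free} if it does not
use the multicut rule $mc$.

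\begin{figure}[ht]
\begin{gather*}
\frac{}{A\vdash A}\ \mathrm{Ax}\qquad
\frac{\Gamma\vdash C}{\Gamma,F\vdash C}\ w\mc L\qquad
\frac{\Gamma,F,F\vdash C}{\Gamma,F\vdash C}\ c\mc L\\[6pt]
\frac{\Delta_1\vdash F_1\quad\cdots\quad\Delta_n\vdash F_n\qquad
      \Gamma,F_1,\dots,F_n\vdash C}
     {\Gamma,\Delta_1,\dots,\Delta_n\vdash C}\ mc\\[6pt]
\frac{\Gamma,G\vdash C}{\Gamma,F\vdash C}\ {\wedge}\mc L\qquad
\frac{\{\Gamma\vdash G\}_G}{\Gamma\vdash F}\ {\wedge}\mc R\qquad
\frac{\{\Gamma,G\vdash C\}_G}{\Gamma,F\vdash C}\ {\vee}\mc L\qquad
\frac{\Gamma\vdash G}{\Gamma\vdash F}\ {\vee}\mc R\\[6pt]
\frac{\Gamma\vdash F\qquad\Gamma,G\vdash C}
     {\Gamma,F\imp G\vdash C}\ {\imp}\mc L\qquad
\frac{\Gamma,F\vdash G}{\Gamma\vdash F\imp G}\ {\imp}\mc R\\[6pt]
\frac{\Gamma\vdash G}{\Gamma\vdash A}\ \Delta\mc R,\,\mu\mc R\qquad
\frac{\{\Gamma,G\vdash C\}_G}{\Gamma,A\vdash C}\ \Delta\mc L\qquad
\frac{\{B_p\,S\,\vec u\vdash S\,\vec u\}_{\vec u}\qquad
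      \Gamma,S\,\vec t\vdash C}
     {\Gamma,p\,\vec t\vdash C}\ \mu\mc L
\end{gather*}
\caption{The rules of \LDIinf. In the $\wedge$ rules $F$ is any
conjunctive formula, in the $\vee$ rules it is any disjunctive formula,
and in both $G$ ranges over its components. $A$ is an atom, and in the
last row $G$ ranges over its bodies. The $\Delta$ rules are for
fixed-point predicates and the $\mu$ rules for inductive ones. The
\emph{invariant} $S$ is any ground term of the type of $p$, and $\vec u$
ranges over all ground arguments.}
\label{fig:rules}
\end{figure}

The sequents $\mc Y;\Gamma\vdash C$ of \LDI\ may contain free variables
from a finite set $\mc Y$ of eigenvariables of first-order type. The
rules are those of \LDIinf, with the following changes.
\begin{itemize}
\item The rules $\forall\mc L$ and $\exists\mc R$ may use any term over
  $\mc Y$. The rules $\forall\mc R$ and $\exists\mc L$ have the usual
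  single premise with a new eigenvariable.
\item In $\mu\mc L$, the family of premises is replaced by
  $\vec x;B_p\,S\,\vec x\vdash S\,\vec x$. The invariant is still ground.
\item $\Delta\mc R$ infers $\mc Y;\Gamma\vdash A$ from
  $\mc Y;\Gamma\vdash B\rho$, for a clause $H\triangleq_{\mc X}B$ with
  $H\rho=A$.
\item $\Delta\mc L$ infers $\mc Y;\Gamma,A\vdash C$ from the premises
  $\mc Z;\Gamma\theta,B\rho\vdash C\theta$, one for each clause
  $H\triangleq_{\mc X}B$ and each pair of substitutions $\theta$ for
  $\mc Y$ and $\rho$ for $\mc X$ with $H\rho=A\theta$. Here $\mc Z$ is
  the set of variables free in the values of $\theta$.
\end{itemize}

\section{Interpreting Formulas as Sets of Contexts}\label{sec:interp}

Until Section~\ref{sec:full}, all formulas are ground. We write
$\Gamma\cf C$ when $\Gamma\vdash C$ has a cut-free derivation in \LDIinf,
and we identify a formula with the context containing just that formula.
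The first two lemmas below are the standard part of the Maehara--Okada
method.

\subsection{Closed Sets}

For a context $\Delta$ and a formula $C$, let
\[
 [\Delta;C]=\{\Gamma\mid\Gamma,\Delta\cf C\},\qquad
 [C]=\{\Gamma\mid\Gamma\cf C\}.
\]
A set of contexts is \emph{closed} if it is an intersection of sets of
the form $[\Delta;C]$. The empty intersection is the set of all contexts.
We write $\bigvee_iX_i$ for the least closed set containing every $X_i$,
and put
\[
 X\Rightarrow Y=\{\Gamma\mid(\Gamma,\Theta)\in Y
                 \text{ for all }\Theta\in X\}.
\]

\begin{lemma}[Closure Lemma]\label{lem:closure}
Let $X$, $Y$ and $Z$ be closed.
\begin{enumerate}
\item[(a)] Let $\Gamma_i\in X$ for all $i\in I$. Suppose that, for all
  $\Delta$ and $C$, we have $\Gamma,\Delta\cf C$ whenever
  $\Gamma_i,\Delta\cf C$ for all $i\in I$. Then $\Gamma\in X$.
\item[(b)] $X\Rightarrow Y$ is closed, and $Z\cap X\subseteq Y$ if and
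  only if $Z\subseteq X\Rightarrow Y$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Every set $[\Delta;C]$ that includes $X$ contains all the $\Gamma_i$,
and so contains $\Gamma$. In particular, closed sets are closed under
weakening and contraction.

(b) If $Y=\bigcap_j[\Delta_j;C_j]$, then
$X\Rightarrow Y=\bigcap_j\bigcap_{\Theta\in X}[\Theta,\Delta_j;C_j]$.
Suppose $Z\cap X\subseteq Y$. For $\Gamma\in Z$ and $\Theta\in X$,
weakening gives $(\Gamma,\Theta)\in Z\cap X\subseteq Y$. Conversely,
suppose $Z\subseteq X\Rightarrow Y$. For $\Gamma\in Z\cap X$ we have
$(\Gamma,\Gamma)\in Y$, and contraction gives $\Gamma\in Y$.
\end{proof}

Part (a) allows left rules to be applied inside a closed set. For
example, a closed set containing $F$ and $G$ contains $F\vee G$ ``by
${\vee}\mc L$''. We cite such uses of (a) by the name of the rule.

\subsection{Valuations}

A \emph{valuation} $v$ assigns a closed set to each atom. It determines a
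closed set $\sem F_v$ for each formula $F$:
\begin{align*}
 \sem A_v&=v(A)\quad\text{for an atom $A$}, &
 \sem F_v&=\textstyle\bigcap_G\sem G_v\quad\text{for conjunctive $F$},\\
 \sem{F\imp G}_v&=\sem F_v\Rightarrow\sem G_v, &
 \sem F_v&=\textstyle\bigvee_G\sem G_v\quad\text{for disjunctive $F$},
\end{align*}
where on the right $G$ ranges over the components of $F$. We put
$\sem\Gamma_v=\bigcap_{F\in\Gamma}\sem F_v$, and say that
$\Gamma\vdash C$ is \emph{valid under $v$} if
$\sem\Gamma_v\subseteq\sem C_v$.

\begin{definition}[adequacy]
A closed set $X$ \emph{fits} a formula $F$ if $F\in X\subseteq[F]$. A
valuation $v$ is \emph{adequate} if $v(A)$ fits $A$ for every atom $A$.
\end{definition}

\begin{lemma}[Adequacy Lemma]\label{lem:adequacy}
If $v$ is adequate, then $\sem F_v$ fits $F$ for every formula $F$, and
every sequent valid under $v$ has a cut-free derivation.
\end{lemma}
\begin{proof}
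We omit the subscript $v$ and use induction on $F$. The atomic case is
the hypothesis.

Let $F$ be conjunctive. For each component $G$ we have $G\in\sem G$, so
$F\in\sem G$ by ${\wedge}\mc L$. Hence $F\in\sem F$. Also
$\sem F\subseteq\bigcap_G[G]\subseteq[F]$ by ${\wedge}\mc R$.

Let $F$ be disjunctive. Each component $G$ lies in
$\sem G\subseteq\sem F$, so $F\in\sem F$ by ${\vee}\mc L$. Also
$\sem G\subseteq[G]\subseteq[F]$ by ${\vee}\mc R$. Since $[F]$ is closed,
$\sem F\subseteq[F]$.

Let $F=G\imp K$, and take $\Theta\in\sem G$, so that $\Theta\cf G$. By
weakening and ${\imp}\mc L$, $K,\Delta\cf C$ implies
$F,\Theta,\Delta\cf C$. Since $K\in\sem K$, Lemma~\ref{lem:closure}(a)
gives $(F,\Theta)\in\sem K$. Hence $F\in\sem F$. Next take
$\Gamma\in\sem F$. Since $G\in\sem G$, we have
$(\Gamma,G)\in\sem K\subseteq[K]$, so $\Gamma\in[F]$ by ${\imp}\mc R$.

For the second claim, the first claim and weakening give
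$\Gamma\in\sem\Gamma$. If $\Gamma\vdash C$ is valid, it follows that
$\Gamma\in\sem C\subseteq[C]$.
\end{proof}

For arbitrary valuations $v$ and $w$, write $v\le_\alpha w$ if they agree
on the atoms of level below $\alpha$ and $v(A)\subseteq w(A)$ for the
atoms $A$ of level $\alpha$.

\begin{lemma}[Monotonicity Lemma]\label{lem:mono}
If $v\le_\alpha w$ and $G$ is a body of an atom of level $\alpha$, then
$\sem G_v\subseteq\sem G_w$.
\end{lemma}
\begin{proof}
By~\eqref{eq:strat}, it suffices to show that
$\sem F_v\subseteq\sem F_w$ when $\lvl(F)\le\alpha$, with equality when
$\lvl(F)<\alpha$. We use induction on $F$. The atomic case is the
hypothesis. Components have level at most $\lvl(F)$, and $\bigcap$ and
$\bigvee$ are monotone. If $F$ is an implication, its antecedent has
level below $\alpha$ and so has the same value under $v$ and $w$. Its
consequent has level at most $\lvl(F)$, and $\Rightarrow$ is monotone in
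its second argument.
\end{proof}

\section{Proving Cut Admissibility and Consistency}\label{sec:proof}

By Lemma~\ref{lem:adequacy}, we need only find one adequate valuation
under which all the rules, including multicut, preserve validity.

\subsection{A Model for the Definitions}

\begin{lemma}[Model Lemma]\label{lem:model}
There is an adequate valuation $v$ with the following properties.
\begin{enumerate}
\item[(a)] $\sem G_v\subseteq v(A)$ for every atom $A$ and every body $G$
  of $A$.
\item[(b)] $v(A)=\bigvee\{\sem G_v\mid G\text{ a body of }A\}$ for every
  fixed-point atom $A$.
\item[(c)] Let $p$ be inductive and let $S$ be a ground term of the same
  type. If $\sem{B_p\,S\,\vec u}_v\subseteq\sem{S\,\vec u}_v$ for all
  $\vec u$, then $v(p\,\vec t)\subseteq\sem{S\,\vec t}_v$ for all
  $\vec t$.
\end{enumerate}
\end{lemma}
\begin{proof}
We choose a set $v(A)$ fitting $A$ by recursion on the level of $A$.
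Suppose this has been done below $\alpha$. An \emph{$\alpha$-solution} is
an adequate valuation $w$ that agrees with $v$ below $\alpha$ and
satisfies
\[
 \sem G_w\subseteq w(A)\quad
 \text{for every atom $A$ of level $\alpha$ and every body $G$ of $A$.}
\]
One is obtained by putting $w(A)=[A]$ at all levels from $\alpha$ on.
Indeed, this $w$ is adequate by Ax, and
$\sem G_w\subseteq[G]\subseteq[A]$ by Lemma~\ref{lem:adequacy} and
$\Delta\mc R$ or $\mu\mc R$. For $A$ of level $\alpha$, define
\[
 v(A)=\bigcap\{w(A)\mid w\text{ is an $\alpha$-solution}\}.
\]
This is the intersection of a nonempty family of sets fitting $A$, so it
fits $A$. The recursion therefore yields an adequate valuation $v$,
defined on all atoms.

\medskip\noindent\emph{Property (a).}
Let $A$ have level $\alpha$. Every $\alpha$-solution $w$ satisfies
$v\le_\alpha w$, so $\sem G_v\subseteq\sem G_w\subseteq w(A)$ by
Lemma~\ref{lem:mono}. Intersecting over $w$ gives (a).

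\medskip\noindent\emph{Minimality.}
Suppose that $w$ is an adequate valuation obtained from $v$ by replacing
the values of some atoms, all of level $\alpha$, by subsets. Then
$w\le_\alpha v$, so Lemma~\ref{lem:mono} and (a) give
\begin{equation}\label{eq:shrink}
 \sem G_w\subseteq\sem G_v\subseteq v(A)\quad
 \text{for every atom $A$ of level $\alpha$ and every body $G$ of $A$.}
\end{equation}
Thus $w$ meets the requirement on an $\alpha$-solution at each atom whose
value was not replaced. If it also does so at the others, then it is an
$\alpha$-solution, and the definition of $v$ forces $w=v$.

\medskip\noindent\emph{Property (b).}
Replace the value of $A$ by $w(A)=\bigvee_G\sem G_v$, where $G$ ranges
over the bodies of $A$. By (a), $w(A)\subseteq v(A)\subseteq[A]$. The set
$w(A)$ contains every body of $A$ by Lemma~\ref{lem:adequacy}, so it
contains $A$ by $\Delta\mc L$. Thus $w$ is adequate. For each body $G$ of
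$A$, \eqref{eq:shrink} gives $\sem G_w\subseteq\sem G_v\subseteq w(A)$.
By minimality, $w=v$.

\medskip\noindent\emph{Property (c).}
By (S2), the atoms $p\,\vec t$ have a common level $\alpha$. Let $v'$ and
$w$ agree with $v$ except on these atoms, where
\[
 v'(p\,\vec t)=\sem{S\,\vec t}_v,\qquad
 w(p\,\vec t)=v(p\,\vec t)\cap\sem{S\,\vec t}_v.
\]
The hypothesis and Lemma~\ref{lem:adequacy} give
$B_p\,S\,\vec u\cf S\,\vec u$ for all $\vec u$. So, by $\mu\mc L$,
$S\,\vec t,\Delta\cf C$ implies $p\,\vec t,\Delta\cf C$. Since
$S\,\vec t\in\sem{S\,\vec t}_v$, Lemma~\ref{lem:closure}(a) gives
$p\,\vec t\in\sem{S\,\vec t}_v$. Thus $w$ is adequate.

For every formula $F$ we have $\sem F_{v'}=\sem{F[S/p]}_v$, by induction
on $F$. For atoms this is the definition of $v'$, as $p$ does not occur
in their arguments, and replacing $p$ by $S$ commutes with forming
implications and with taking components. Since $w\le_\alpha v'$ and $p$
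does not occur in $B_p$, Lemma~\ref{lem:mono} now gives
\[
 \sem{B_p\,p\,\vec t}_w\subseteq\sem{B_p\,p\,\vec t}_{v'}
 =\sem{B_p\,S\,\vec t}_v\subseteq\sem{S\,\vec t}_v.
\]
By~\eqref{eq:shrink}, we also have
$\sem{B_p\,p\,\vec t}_w\subseteq v(p\,\vec t)$. Hence
$\sem{B_p\,p\,\vec t}_w\subseteq w(p\,\vec t)$ for all $\vec t$. By
minimality, $w=v$, which is (c).
\end{proof}

The invariant $S$ plays no part in the construction of $v$. This is why
it may have any level, and may even contain $p$.

\subsection{Cut Admissibility for the Ground Logic}

\begin{theorem}[Cut admissibility for \LDIinf]\label{thm:cut}
For a definition satisfying \textup{(S1)} and \textup{(S2)}, every
sequent derivable in \LDIinf\ has a cut-free derivation.
\end{theorem}
\begin{proof}
Take $v$ from Lemma~\ref{lem:model}. By Lemma~\ref{lem:adequacy} and
induction on derivations, it suffices to check that each rule preserves
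validity under $v$.

For Ax, $w\mc L$, $c\mc L$, ${\wedge}\mc L$, ${\wedge}\mc R$ and
${\vee}\mc R$, this is immediate from the definitions. For $mc$, the
premises give
\[
 \sem{\Gamma,\Delta_1,\dots,\Delta_n}\subseteq
 \sem{\Gamma,F_1,\dots,F_n}\subseteq\sem C.
\]
The case of ${\imp}\mc R$ is Lemma~\ref{lem:closure}(b). That lemma also
gives $(X\Rightarrow Y)\cap X\subseteq Y$, which settles ${\imp}\mc L$.

For ${\vee}\mc L$, the premises say that the closed set
$\sem\Gamma\Rightarrow\sem C$ includes every $\sem G$. It therefore
includes $\bigvee_G\sem G$, so the conclusion is valid. By
Lemma~\ref{lem:model}(b), the same argument applies to $\Delta\mc L$.
Lemma~\ref{lem:model}(a) covers $\Delta\mc R$ and $\mu\mc R$. Finally,
for $\mu\mc L$, Lemma~\ref{lem:model}(c) and the premises give
$\sem{\Gamma,p\,\vec t}\subseteq\sem{\Gamma,S\,\vec t}\subseteq\sem C$.
\end{proof}

\subsection{Consistency with Eigenvariables}\label{sec:full}

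We pass from \LDI\ to \LDIinf\ in the same way as~\cite{Tiu12,GN25}.

\begin{lemma}[Grounding Lemma]\label{lem:ground}
If \LDI\ derives $\mc Y;\Gamma\vdash C$, then \LDIinf\ derives
$\Gamma\delta\vdash C\delta$ for every ground substitution $\delta$ for
$\mc Y$.
\end{lemma}
\begin{proof}
We use induction on the derivation, for all $\delta$ at once. In each
case the induction hypothesis supplies the premises of the corresponding
ground rule.

For $\forall\mc R$ and $\exists\mc L$, apply it with every ground
extension of $\delta$ to the new eigenvariable. For $\mu\mc L$, apply it
to the first premise with every ground $[\vec u/\vec x]$ and to the
second with $\delta$. For $\Delta\mc L$ with conclusion
$\mc Y;\Gamma',A\vdash C$, each body of $A\delta$ is some $B\rho$ with
$H\rho=A\delta$. Taking $\theta=\delta$ shows that
$\emptyset;\Gamma'\delta,B\rho\vdash C\delta$ is among the premises, and
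we apply the hypothesis to it with the empty substitution.

For every other rule, apply the hypothesis with $\delta$. In the case of
$\Delta\mc R$, the head $H$ is a pattern containing all the variables in
$\mc X$, so every variable free in a value of $\rho$ is free in
$H\rho=A$. Hence $\rho\delta$ is ground, and $B\rho\delta$ is a body of
$A\delta$, as required.
\end{proof}

\begin{corollary}[Consistency]\label{cor:cons}
For a definition satisfying \textup{(S1)} and \textup{(S2)}, neither
\LDIinf\ nor \LDI\ derives the sequent $\vdash\bot$ with no assumptions
and no eigenvariables.
\end{corollary}
\begin{proof}
In Figure~\ref{fig:rules}, only $mc$ can have this conclusion. Apply
Theorem~\ref{thm:cut} for \LDIinf, and then Lemma~\ref{lem:ground} for
\LDI.
\end{proof}

\subsection{The Role of Stratification}

Apart from establishing~\eqref{eq:strat}, condition (S2) was used once.
In Lemma~\ref{lem:model}(c), it lets us shrink the values of all the
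atoms $p\,\vec t$ together without enlarging the value of any of their
bodies. This is the step that fails for the inconsistent clause
$\mathit{odd}\,(s\,x)\ind\mathit{odd}\,x\imp\bot$ of~\cite{GN25}.

Condition (S1) was used only to obtain Lemma~\ref{lem:mono}, and it can
be relaxed at no cost. Say that a ground atom occurs \emph{positively} in
itself. An occurrence in a component of a formula, or in the consequent
of an implication, keeps its sign. An occurrence in an antecedent changes
sign.

\begin{corollary}[Positive definitions]\label{cor:pos}
Theorem~\ref{thm:cut} and Corollary~\ref{cor:cons} remain true if
\textup{(S2)} is kept and \textup{(S1)} is replaced by the following
condition: in every body of a ground atom $A$, the atoms occurring
positively have level at most $\lvl(A)$, and those occurring negatively
have level below $\lvl(A)$.
\end{corollary}
\begin{proof}
We have $\sem F_v\subseteq\sem F_w$ whenever $v(A)\subseteq w(A)$ for the
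atoms occurring positively in $F$ and $w(A)\subseteq v(A)$ for those
occurring negatively. This follows by induction on $F$, exchanging $v$
and $w$ in antecedents. So Lemma~\ref{lem:mono} holds under the new
condition, and the other proofs are unchanged.
\end{proof}

This admits clauses such as $p\ind(p\imp\bot)\imp\bot$, a relaxation
proposed as future work in~\cite{GN25}.

\section{Conclusion}\label{sec:conclusion}

We have obtained cut admissibility for \LDIinf, and with it the
consistency of \LDI, from a valuation that is least at each level. The
argument consists of one recursion on levels, some inductions on
formulas, and a soundness check in which each rule is considered by
itself. In the proof of~\cite{GN25,Gue26}, the main obstacle is that
reducing a cut on $p\,\vec t$ produces a cut on an arbitrarily complex
formula $S\,\vec t$. Here the corresponding step is to intersect the
value of $p\,\vec t$ with that of $S\,\vec t$.

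The ingredients have several sources. Closed sets of contexts and the
condition $F\in\sem F\subseteq[F]$ come from Maehara~\cite{Mae91} and
Okada~\cite{Oka02}. De, Jafarrahmani and Saurin~\cite{DJS22} extended
that method to explicit induction and co-induction rules in propositional
multiplicative-additive linear logic, using candidate sets in the manner
of reducibility. Suzuki, Grellois and Sano~\cite{SGS26} did so for the
intuitionistic version of that logic, allowing all positive fixed points.
These systems have no contraction rule, quantifiers or ground stratified
clauses. Taking a least solution as an intersection is the
Knaster--Tarski construction, and iterating least models along a
stratification of ground atoms is familiar from Przymusinski's perfect
models~\cite{Prz88}. Our contribution is to carry out this iteration
among the adequate valuations, where a single minimality property
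validates both $\Delta\mc L$ and $\mu\mc L$.

The syntactic proof gives one piece of information that ours does not,
namely that a particular system of cut reductions terminates. Neither
proof establishes cut admissibility for the calculus \LDI\ with
eigenvariables. It would be useful to know whether the model can be
adapted to that calculus, and to the generic quantification, co-induction
and nominal abstraction of Abella.

\end{document}
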